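# CLIP BEFORE TRACKING: CONVERGENCE FROM EVERY START UNDER GENERALIZED SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under $(H_0,H_1)$-smoothness the curvature grows with the loss, and gradient descent with a constant step can diverge from a distant start. For a convex function on one machine, clipping repairs this: one step size and one radius work from every start. We ask whether the repair survives on a network. The answer depends on the position of the clip. If the clip follows a linear gradient tracker, such parameters exist for interpolating problems if and only if no weight of the tracker is negative. Gradient tracking with a clipped step therefore cycles on some convex problem for every step size, every radius and every inexact gossip scheme. If the clip precedes the tracker, constant parameters give exact convergence from every start. No dissimilarity assumption is needed, and the rate does not depend on the initial loss. We also compute the exact radius below which clipped messages do not determine the minimizer. Our method works above twice this radius.

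## 1 INTRODUCTION

In a hierarchical network, each of $n$ hubs collects clipped gradients from $m$ clients and gossips with its neighbors. The $N=nm$ clients jointly solve

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\frac1m\sum_{j=1}^m f_{ij}(x). \tag{1}$$

Anonymous (2027) analyzes this problem when the curvature of each loss is at most $H_0$ plus $H_1$ times its gap. The methods of that paper, GT-CLIP and H²GT-CLIP, run gradient tracking and clip the resulting step.

That design is motivated by an example: without clipping, every constant step diverges from some start (Anonymous, 2027, Prop. 3). However, the guarantees for the clipped methods also use the start. The step depends on the initial gap $F_0$, or else the radius depends on the initial sublevel set and the number of gossip steps depends on $F_0$. On one machine a convex problem needs no such tuning. This leaves a basic question.

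*Does clipping give a network constant parameters that work from every start?*

We call such parameters *start-free*. We answer the question for convex objectives.

**Contributions.**

1. *Clipping after tracking is not start-free.* On interpolating problems, a linear tracker with a clipped step has start-free parameters exactly when its weights are nonnegative (Theorem 2). Every tracker with memory fails, even for almost identical hubs. With a fixed step and radius, GT-CLIP needs $\Omega(\log F_0)$ gossip steps per round (Corollary 1).
2. *Clipping before tracking is start-free.* Moving the clip in front of the tracker gives exact convergence with no dissimilarity assumption (Theorem 3). Neither the parameters nor the rate involve $F_0$. Client sampling and privacy noise create no floor.
3. *The critical radius.* Clipped messages determine the minimizer above an explicit radius of order $\sqrt{H_0N\delta}+\sqrt{H_1}N\delta$, where $\delta$ is the interpolation defect. Below it no method is exact on all instances (Theorem 1).

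The proofs are in Appendices A–D.

## 2 RELATED WORK

**Generalized smoothness and clipping.** The function-gap class is due to Alimisis et al. (2026) and Liu et al. (2025). For convex $(L_0,L_1)$-smooth functions, Gorbunov et al. (2025) obtain start-free rates for smoothed clipping. Their potential is the distance to a minimizer, and we use it too. Lobanov (2026) accelerates the centralized $(H_0,H_1)$ problem, given bounds on the initial gap and distance.

Clipping individual gradients creates a bias (Koloskova et al., 2023). Lobanov & Koloskova (2026) avoid it under strong growth. Khirirat et al. (2023) remove it for $L$-smooth losses by error feedback, which needs client memory. Das et al. (2023) analyze per-sample clipping through convexity inequalities weighted by the clipping factors, and their risk bound contains the interpolation defect. We use the same weighting and find the radius at which the error vanishes.

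**Distributed methods.** Hong et al. (2022) show that unclipped decentralized methods can diverge on locally smooth nonconvex problems. Clipping is combined with tracking by Bo & Wang (2026), Mei & Zhang (2026) and Anonymous (2027). The last paper is the closest to ours. Its convex hierarchical theorems need relative dissimilarity at most $1/6$ among clients and $1/48$ among hubs, which forces $\delta=0$. Our counterexample is consistent with its theorems, because their parameters depend on the start.

We borrow two techniques. The primal–dual form of gradient tracking is from Alghunaim et al. (2021) and Xu et al. (2021). Refuting convergence by fitting a convex function to a cycle follows Lessard et al. (2016) and Goujaud et al. (2023). We know of no earlier criterion for which trackers can be clipped.

## 3 PROBLEM SETUP AND STRUCTURAL RESULTS

**Notation.** Let $\mathrm{clip}_\tau(g)=\min\{1,\tau/\|g\|\}g$. Bold letters denote matrices with one row per hub. They carry the Frobenius norm and are clipped row by row. The hub iterates are $\mathbf X^k$, with mean $\bar x^k$ and consensus error $E_k=\|\mathbf X^k-\mathbf 1(\bar x^k)^\top\|$. All hubs start at $x^0$. We fix a minimizer $x^\star$ of $f$ and write $F=f-f(x^\star)$, $F_0=F(x^0)$ and $R=\|x^0-x^\star\|$.

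One mixing operation multiplies by a symmetric matrix $P$ with $P\mathbf 1=\mathbf 1$. We assume $\theta:=\|P-\mathbf 1\mathbf 1^\top/n\|_2<1$ and put $\rho=1-\theta$. For example, let $W$ be a gossip matrix with second-largest eigenvalue modulus $\lambda\in(0,1)$. Then $K_{\rm in}$ Chebyshev steps give

$$P=\frac{T_{K_{\rm in}}(W/\lambda)}{T_{K_{\rm in}}(1/\lambda)},\qquad \theta=\frac1{\cosh(K_{\rm in}\operatorname{arcosh}(1/\lambda))}>0. \tag{2}$$

### 3.1 Assumptions

Fix $H_0>0$ and $H_1\ge0$, and read $1/\sqrt{H_1}$ as $+\infty$ when $H_1=0$. Call a function $\phi$ *admissible* if it is convex and nonnegative, its gradient is locally Lipschitz, and

$$\limsup_{y\to x}\frac{\|\nabla\phi(y)-\nabla\phi(x)\|}{\|y-x\|}\le H_0+H_1\phi(x)\quad\text{for all }x. \tag{3}$$

**Assumption 1.** Every gap $\phi_{ij}=f_{ij}-\inf f_{ij}$ is admissible, and $f$ has a minimizer.

This is our only assumption on the losses, and every instance below satisfies it. Anonymous (2027) requires the bound (3) for all $y$ within distance $1/\sqrt{H_1}$ of $x$. This *ball form* is stronger, and the two forms agree up to the factor $\exp(1)$ (Lemma 2).

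The averages $\bar\phi_i=\frac1m\sum_j\phi_{ij}$ are admissible. The *interpolation defect* is $\delta=\frac1n\sum_i\bar\phi_i(x^\star)$.

### 3.2 The gap behind a clipped message

Define

$$\psi(t)=\frac{t^2}{H_0+\sqrt{H_0^2+H_1t^2}},\qquad L=H_0+\sqrt{H_0^2+H_1\tau^2}=2H_0+H_1\psi(\tau).$$

The function $\psi$ is convex and increasing on $[0,\infty)$, and it inverts $s\mapsto\sqrt{2H_0s+H_1s^2}$. For $t\le\tau$ we have $t^2\le L\psi(t)$.

**Lemma 1** (a long vector certifies a large gap). *Let $\phi_j$ be admissible, and let $w_j\ge0$ with $\sum_jw_j\le1$. For any points $x_j$,*

$$\psi\Big(\Big\|\sum_jw_j\nabla\phi_j(x_j)\Big\|\Big)\le\sum_jw_j\phi_j(x_j).$$

Clipping and averaging produce weights of this kind. Gradient tracking does not, because it subtracts old gradients.

## 4 FEDERATED LEVEL: THE CRITICAL RADIUS

Let $N\ge2$ clients send $\mathrm{clip}_\tau(\nabla f_j(x))$ to one server. Put

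$$\Delta_N(\tau)=\psi(\tau)+(N-1)\,\psi\Big(\frac\tau{N-1}\Big),\qquad h(t)=\frac{H_0}{H_1}\big(\cosh(\sqrt{H_1}\,t_+)-1\big),$$

with $h(t)=H_0t_+^2/2$ when $H_1=0$.

**Theorem 1** (critical radius).

*(a) If $N\delta<\Delta_N(\tau)$, the average message vanishes exactly at the minimizers of $f$.*

*(b) For every $\Delta>\Delta_N(\tau)$ there are two instances on $\mathbb R$ with $N\delta\le\Delta$ that have the same messages at every point and no common minimizer.*

*(c) For every $\Delta>0$ there are two instances on $\mathbb R$ with $N\delta\le\Delta$ and the same messages, such that every point has gap at least $(h(\Delta/(2\tau))-\Delta)/N$ in one of them.*

Let $\tau_\star$ solve $\Delta_N(\tau_\star)=N\delta$. For $H_1=0$ it equals $\sqrt{2H_0(N-1)\delta}$. In general $\psi\le\Delta_N\le2\psi$, so

$$\tau_\star\asymp\sqrt{H_0N\delta}+\sqrt{H_1}\,N\delta.$$

Far below this radius the unavoidable error is exponential in $\sqrt{H_1}N\delta/\tau$.

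It is not enough that no client is clipped at the minimizer. For small $\kappa>0$ consider

$$f_1(u,y)=\tfrac12(u+2\kappa y)^2+\tfrac12(\kappa y+9)^2,\qquad f_2(u,y)=\tfrac12(u-\kappa y)^2+\tfrac12(\kappa y-9)^2.$$

Both are $2$-smooth. The unique minimizer is the origin, where the gradients have norm $9\kappa$. At $(0,1/\kappa)$ the gradients are $(2,14\kappa)$ and $(-1,-7\kappa)$. They cancel after clipping at $\tau=1$, however small $\kappa$ is.

## 5 DECENTRALIZED LEVEL: CLIPPING AFTER THE TRACKER

Here $m=1$, and $\mathbf G^k$ has rows $\nabla f_i(x_i^k)$. We consider all methods of the form

$$\mathbf V^k=\sum_{l=0}^kC_l\,\mathbf G^{k-l},\qquad \mathbf X^{k+1}=P\big(\mathbf X^k-\gamma\,\mathrm{clip}_\tau(\mathbf V^k)\big). \tag{4}$$

The matrices $C_l\in\mathbb R^{n\times n}$ form a *linear tracker* if:

- $\sum_ll\|C_l\|_2<\infty$;
- the rows and columns of $C_0$ sum to one;
- the rows and columns of $C_l$ sum to zero for $l\ge1$.

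Thus the tracker preserves the mean gradient and is exact when the hubs hold equal gradients. It *has memory* if $C_l\ne0$ for some $l\ge1$. GT-CLIP is the case $C_0=P$, $C_l=P^l(P-I)$. It has memory whenever $\theta>0$.

**Theorem 2** (which trackers can be clipped). *Let $H_1>0$, and fix $P$ and a linear tracker.*

*(a) Suppose that no $C_l$ has a negative entry. Let $\tau>0$ and $0<\gamma\le\rho/(16nL)$. Then $F(\bar x^k)\to0$ on every instance with $\delta=0$, from every start.*

*(b) Suppose that some $C_l$ has a negative entry. For all $\gamma,\tau,\bar F>0$ there are an instance and a nonempty open set of starts such that $F(\bar x^k)\ge\bar F$ for all $k$. The instance has $\delta=0$ and bounded sublevel sets, and it satisfies the ball form of (3).*

*(c) If the tracker has memory, then (b) applies. For any $\nu_h>0$ the instance can also be chosen with $\|\nabla f_i(x)-\nabla f(x)\|\le\nu_h\|\nabla f(x)\|$ for all $i$ and $x$.*

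Only memoryless gossip with nonnegative weights passes this test. Tracking is meant to recover the mean of constant inputs, which requires $\sum_lC_l=\mathbf 1\mathbf 1^\top/n$. Among such trackers, only exact averaging is start-free.

In the counterexample every gradient on the orbit has a positive component along one uphill direction. Once per period, a subtracted old gradient shortens the tracker of some hub and reverses this component. Clipping gives short vectors more weight than long ones, so the mean iterate climbs. The remaining steps bring it back to where it began. The construction needs stiff walls, and the class permits them wherever the loss is large.

**Corollary 1** (GT-CLIP). *Let $H_1,\gamma,\tau>0$ and use the mixing (2). For every $K_{\rm in}\ge1$, GT-CLIP fails to converge on some instance with $\delta=0$ and $F_0\le C/\theta$, however accurately the initial tracker is mixed. The constant $C$ does not depend on $K_{\rm in}$. Convergence on all instances with $F_0\le\bar F$ therefore requires*

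$$K_{\rm in}\ge\frac{\log(\bar F/C)}{\operatorname{arcosh}(1/\lambda)}.$$

The denominator is asymptotic to $\sqrt{2(1-\lambda)}$ as $\lambda\to1$.

## 6 THE HIERARCHICAL METHOD: CLIPPING BEFORE THE TRACKER

We make one structural change to H²GT-CLIP. Each hub clips the input of its tracker and leaves the step unclipped. With client radius $\tau_c$, the input is

$$d_i(x)=\mathrm{clip}_\tau\Big(\frac1m\sum_j\mathrm{clip}_{\tau_c}(\nabla f_{ij}(x))\Big).$$

**Algorithm 1** CLIP-GT. The matrix $\mathbf D^k$ has rows $d_i(x_i^k)$.

> $\mathbf X^0\leftarrow\mathbf 1(x^0)^\top$, $\quad\mathbf V^0\leftarrow P\mathbf D^0$
>
> **for** $k=0,1,\dots$ **do**
>
> $\quad\mathbf X^{k+1}\leftarrow P(\mathbf X^k-\gamma\mathbf V^k)$
>
> $\quad\mathbf V^{k+1}\leftarrow P(\mathbf V^k+\mathbf D^{k+1}-\mathbf D^k)$

**Theorem 3** (CLIP-GT). *Let $P$ be positive semidefinite, and suppose that*

$$s_0:=\min\{\psi(\tau),\ \psi(\tau_c)/m\}>n\delta.$$

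*Put $\eta=1-n\delta/s_0$ and take $0<\gamma\le\eta\rho/(6L)$. For any start, let*

$$\widetilde R^2=R^2+\frac\delta L,\qquad K_1=\frac{n\widetilde R^2}{\gamma\eta s_0}.$$

*(a) Clipping acts in at most $K_1$ rounds. For every $\varepsilon>0$, the number of rounds with $F(\bar x^k)>\varepsilon$ is at most*

$$K_1+\frac{2\widetilde R^2}{\gamma\varepsilon}.$$

*In particular $F(\bar x^k)\to0$.*

*(b) If $f$ is $\mu$-strongly convex, then $\|\bar x^k-x^\star\|^2\le\widetilde R^2\exp(-(k-K_1)/K_\mu)$, where $K_\mu=4/(\gamma\mu)+2/\rho^2$.*

*(c) Suppose that each $d_i(x_i^k)$ is replaced by a conditionally unbiased estimate with variance at most $\sigma^2$. For $k$ uniform on $\{0,\dots,K-1\}$,*

$$\mathbb P\big(F(\bar x^k)>\varepsilon\big)\le\Big(\frac{\widetilde R^2}{\gamma K}+\gamma\sigma^2\Big)\max\Big\{\frac2\varepsilon,\frac n{\eta s_0}\Big\}.$$

Under interpolation all radii are allowed. In general the condition on the client radius is $\psi(\tau_c)>N\delta$. It holds for $\tau_c>2\tau_\star$, so by Theorem 1 it is optimal within a factor of two. An upper bound on $\delta$ suffices to choose the parameters.

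The choice $P=(I+W)/2$ uses one gossip exchange per mixing. Alternatively, average the identity with a Chebyshev filter of contraction at most $1/2$. This gives $\rho\ge1/4$ with $\mathcal O(1/\sqrt{1-\lambda})$ exchanges. For $H_1>0$, use this filter, the largest allowed step, and radii with $\psi(\tau)=\psi(\tau_c)/m=H_0/H_1+2n\delta$. The count in (a) becomes

$$\mathcal O\Big(1+nH_1R^2+\frac{(H_0+H_1n\delta)R^2+\delta}\varepsilon\Big).$$

At $\delta=0$ the leading term is $H_0R^2/\varepsilon$, as in Theorem 5 of Anonymous (2027). That theorem needs both dissimilarity conditions and a radius tuned to the start. Its gossip count per round also has logarithmic factors in $n$ and $F_0$. None of these is needed here.

With $\tau=\tau_c$ the hub clip never acts. Uniform client sampling and Gaussian noise on the messages are then unbiased, and (c) with $\gamma\asymp K^{-1/2}$ has no floor. The client clip, which is there for privacy, provides stability by itself.

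**Limitations.** The results concern convex losses, and the rate is not accelerated. Theorem 3 has a factor $n$ in the burn-in and in front of $\delta$, and we do not claim that it is optimal. Theorem 2 does not cover trackers combined with momentum. Its instance is built for the given parameters and says nothing about how often cycles occur in practice.

## A PRELIMINARIES

### A.1 Proof of Lemma 1

We first show that an admissible $\phi$ satisfies

$$\|\nabla\phi(x)\|^2\le2H_0\phi(x)+H_1\phi(x)^2. \tag{5}$$

Up to constants this is Lemma 3 of Anonymous (2027). Theorem 1 needs the exact form.

Let $\nabla\phi(x)\ne0$. Put $u(t)=\phi(x-t\nabla\phi(x)/\|\nabla\phi(x)\|)$ and $J=(u')^2-2H_0u-H_1u^2$. As long as $u'<0$, (3) gives

$$J'=2u'(u''-H_0-H_1u)\ge0$$

almost everywhere. If $J(0)>0$, then $u'\le-\sqrt{J(0)}$ for all $t\ge0$. This contradicts $u\ge0$ and proves (5).

Inequality (5) says that $\psi(\|\nabla\phi\|)\le\phi$. The lemma follows because $g\mapsto\psi(\|g\|)$ is convex and vanishes at zero. □

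### A.2 Smoothness at small gaps

The next lemma recovers the usual inequalities for smooth convex functions near a low sublevel set.

**Lemma 2** (local smoothness). *Let $\phi$ be admissible and $M=H_0+H_1\phi$.*

*(i) On the ball of radius $1/\sqrt{H_1}$ around $x$, the gradient is Lipschitz with constant $\exp(1)M(x)$.*

*(ii) Let $\phi(x),\phi(y)\le\psi(\tau)$ and $B(z)=\phi(z)-\phi(y)-\langle\nabla\phi(y),z-y\rangle$. For $\|z-x\|\le1/\sqrt{H_1}$,*

$$\|\nabla B(x)\|^2\le6LB(x),\qquad B(z)\le2B(x)+3L\|z-x\|^2.$$

*Proof.* By (5), $\|\nabla M\|\le\sqrt{H_1}M$. Hence $M\le\exp(1)M(x)$ on the ball, and (i) follows from (3).

In (ii) we have $M(x)\le L$, so on the ball

$$0\le B(z)\le B(x)+\langle\nabla B(x),z-x\rangle+\tfrac{3L}2\|z-x\|^2.$$

By (5), $\|\nabla B(x)\|\le2\tau$. Since $L\ge\sqrt{H_1}\tau$, the point $z=x-\nabla B(x)/(3L)$ lies in the ball. It gives the first inequality. The second follows from the display and $r\sqrt{6LB(x)}\le B(x)+\frac{3L}2r^2$. □

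## B PROOFS FOR THE FEDERATED LEVEL

*Proof of Theorem 1(a).* Suppose that $w_j\in(0,1]$ and $\sum_jw_j\nabla f_j(x)=0$. We claim that every term has norm less than $\tau$. Otherwise one term has norm at least $\tau$, and the norms of the others sum to at least $\tau$. The point $x$ minimizes $\sum_jw_j\phi_j$. Lemma 1 and Jensen's inequality then give

$$N\delta\ge\sum_jw_j\phi_j(x^\star)\ge\sum_jw_j\phi_j(x)\ge\sum_j\psi(\|w_j\nabla f_j(x)\|)\ge\Delta_N(\tau),$$

which is a contradiction.

At a minimizer, apply the claim with $w_j=1$. At a zero of the average message, apply it with the clipping factors. In both cases no client is clipped, so the average message equals $\nabla f(x)$. □

*Proof of part (b).* The function $h$ is admissible and satisfies $h=\psi(h')$. Define $a,c>0$ by $h'(a)=\tau$ and $h'(c)=\tau/(N-1)$. Let $\tilde h$ equal $h$ up to $a$ and continue linearly. Then $\tilde h$ is admissible, and it has the same clipped derivative as $h$.

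Let $\kappa>0$ and $f_j(x)=h(a+c+\kappa-x)$ for $j\ge2$. If $f_1=\tilde h$, the unique minimizer is $a+\kappa$. If $f_1=h$, then $f'(a)<0<f'(a+\kappa)$, so all minimizers lie in $(a,a+\kappa)$. As $\kappa\to0$, both values of $N\delta$ tend to $h(a)+(N-1)h(c)=\Delta_N(\tau)$. □

*Proof of part (c).* Let $b=\Delta/\tau$ and $f_j=0$ for $j\ge3$. Take $(f_1,f_2)$ to be $(h(x),\tilde h(b-x))$ or $(\tilde h(x),h(b-x))$. Evaluating at $0$ and at $b$, respectively, gives $N\delta\le\tilde h(b)\le\Delta$. Every $x$ has $\max\{x,b-x\}\ge b/2$. Hence $Nf(x)\ge h(b/2)$ in one of the instances. □

## C PROOFS FOR THE DECENTRALIZED LEVEL

### C.1 Proof of Theorem 2(a)

A nonnegative matrix with zero row sums vanishes, so $\mathbf V^k=C_0\mathbf G^k$. Fix a round and write

$$u_i=\mathrm{clip}_\tau(v_i)=w_iv_i,\qquad s_i=w_i\sum_j(C_0)_{ij}\phi_j(x_j).$$

Lemma 1 gives $\|u_i\|^2\le Ls_i$.

Since $E_{k+1}\le\theta(E_k+\sqrt n\gamma\tau)$, we have $E_k\le\sqrt n\gamma\tau/\rho$. Hence $2\sqrt{H_1}E_k\le\frac14$. Convexity, (5) and Young's inequality give

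$$\langle\nabla f_j(x_j),x_i-x^\star\rangle\ge\phi_j-2E_k\big(\sqrt{2H_0\phi_j}+\sqrt{H_1}\phi_j\big)\ge\tfrac12\phi_j-8H_0E_k^2,$$

where $\phi_j=\phi_j(x_j)$. Therefore $\langle u_i,x_i-x^\star\rangle\ge s_i/2-8H_0E_k^2$.

Let $\mathbf X^\star=\mathbf 1(x^\star)^\top$. Mixing reduces the squared distance to $\mathbf X^\star$ by at least $\rho E_{k+1}^2$. Since $\gamma L\le\frac12$ and $16\gamma nH_0\le\rho/2$,

$$\|\mathbf X^{k+1}-\mathbf X^\star\|^2+\rho E_{k+1}^2\le\|\mathbf X^k-\mathbf X^\star\|^2+\frac\rho2E_k^2-\frac\gamma2\sum_is_i.$$

Thus the iterates are bounded, $E_k\to0$ and $\sum_is_i\to0$. Boundedness keeps the $w_i$ away from zero. The columns of $C_0$ sum to one, so $\phi_j(x_j^k)\to0$ for every $j$. Hence $F(\bar x^k)\to0$. □

### C.2 Proof of Theorem 2(b) and (c)

*Idea.* We prescribe periodic gradients that all have a positive vertical component and whose clipped steps sum to zero. We then realize them by convex walls placed far above a common set of minimizers.

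Replacing $f_i(x)$ by $f_i(\gamma\tau x)/(\gamma\tau^2)$ turns $(\gamma,\tau,H_0,H_1)$ into $(1,1,\gamma H_0,\gamma^2\tau^2H_1)$. We may therefore assume $\gamma=\tau=1$.

Write $\hat a=a/\|a\|$ and $\xi=\rho/(1000\sqrt n)$. Let $C_l^{(j)}$ be column $j$ of $C_l$. Fix $\ell$ and $j$ such that $c=C_\ell^{(j)}$ has a negative entry. If the tracker has memory, take $\ell\ge1$. This is possible because a nonzero column with zero sum has a negative entry.

*Step 1: one uphill step.* Let $b,e$ be orthonormal vectors, and call $e$ vertical. Put $y=tc$. As $t$ increases to $1/|\min_ic_i|$, the sum $\sum_iy_i/(1+y_i)$ tends to $-\infty$. Fix $t>0$ such that all $1+y_i>0$ and this sum is negative. For $\kappa>0$ let

$$g=\frac{b+\kappa^2e}{1+\min_iy_i},\qquad q=\frac{t(b+\kappa e)}{1+\min_iy_i}.$$

Both have positive vertical components. Each $g+c_iq$ has norm at least one, and

$$\mathrm{clip}_1(g+c_iq)=b+\kappa\frac{y_i}{1+y_i}e+\mathcal O(\kappa^2).$$

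Fix $\kappa$ so small that these vectors and the directions of $g$ and $g+q$ are within $\xi$ of $b$, and

$$\frac1n\sum_i\langle\mathrm{clip}_1(g+c_iq),e\rangle=-4\beta<0. \tag{6}$$

This defines $\beta$, and $4\beta\le\xi$.

*Step 2: the polygon.* Choose $T\ge\ell+3$ with

$$\|q\|\sum_{l\ge T-1}l\|C_l\|_2\le\beta. \tag{7}$$

Work in $\mathbb R^{T+1}$. Take $p_0,\dots,p_{T-1}\perp e$ of norm $1/\sqrt2$, with $\|p_0-p_1\|=\frac12$ and all other pairs orthogonal. All other distances then equal one.

Read indices modulo $T$ and put $b_r=p_r-p_{r+1}$. Identify $b$ with the unit vector $b_{\ell+1}$. For $s\ne r$, the law of cosines gives

$$\langle\hat b_r,p_r-p_s\rangle\ge\tfrac18. \tag{8}$$

*Step 3: the gradients.* In rounds $k\equiv r$ we prescribe a common gradient $a_r$ for all hubs. The only exception is that hub $j$ has gradient $a_1+q$ when $k\equiv1$. The row sums of the tracker give

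$$v_i^k=a_r+c_i^kq,\qquad c^k=\sum_{l\le k,\ l\equiv k-1}C_l^{(j)}.$$

Let $\tilde c^r$ be the same sum over all $l\ge0$ with $l\equiv r-1$. A term missing from $c^k$ has $l\ge T-1$, and it is missing for at most $l$ values of $k$. Hence (7) gives

$$\|q\|\sum_{k\ge0}\|c^k-\tilde c^k\|\le\beta,\qquad \|q\|\,\|\tilde c^{\ell+1}-c\|\le\beta,\qquad \|q\|\,\|\tilde c^0\|\le\beta. \tag{9}$$

Define the periodic directions $u_i^r=\mathrm{clip}_1(a_r+\tilde c_i^rq)$, with mean $\bar u^r$. We choose the $a_r$ in the following order.

- Put $a_{\ell+1}=g$. Clipping is nonexpansive, so $\|u_i^{\ell+1}-b_{\ell+1}\|\le\xi+\beta$. By (6), $\langle\bar u^{\ell+1},e\rangle\le-3\beta$.
- For $r\notin\{0,\ell+1\}$ put $a_r=\Lambda(b_r+\frac\beta Te)$. For large $\Lambda$ we have $\|u_i^r-b_r\|\le2\beta/T$.
- Put $a_0=-\sum_{r\ne0}\bar u^r$. Since $\sum_rb_r=0$, we get $\|a_0-b_0\|\le\xi+3\beta$ and $\langle a_0,e\rangle\ge\beta$.

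Because $\|b_0\|=\frac12$, the vectors $a_0+\tilde c_i^0q$ are not clipped. The entries of $\tilde c^0$ sum to zero, so $\bar u^0=a_0$. Therefore

$$\sum_r\bar u^r=0,\qquad\sum_r\|\bar u^r-b_r\|\le4\xi,\qquad\|u_i^r-b_r\|\le2\xi. \tag{10}$$

*Step 4: the orbit.* Start with $\|x^0-p_0\|<\xi$ and feed the prescribed gradients into (4). By (9), the actual mean steps differ from the periodic ones by at most $\beta$ in total. Complete periods cancel by (10). Hence

$$\|\bar x^k-p_k\|\le\xi+4\xi+\beta\le6\xi.$$

Each actual direction is within $3\xi$ of $b_k$. Thus $E_{k+1}\le\theta(E_k+3\xi\sqrt n)$, which gives $E_k\le0.003$. Every hub is therefore within $1/100$ of $p_k$ in every round.

*Step 5: convex losses.* Increase $\Lambda$ if necessary. Each gradient $a_{ir}$ prescribed for hub $i$ at vertex $r$ then has a positive vertical component and a direction within $1/50$ of $\hat b_r$. Choose $\zeta>0$ so small that the same holds for $a_{ir}-\zeta e$, with $1/25$ in place of $1/50$.

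Let $\omega$ vanish on $(-\infty,-\frac1{16}]$. Let $\omega'$ rise linearly to one at $-\frac1{32}$ and stay there. For a vector $a$ whose direction is within $1/25$ of $\hat b_r$, define the convex wall

$$\Omega_{a,r}(x)=\|a\|\,\omega(\langle\hat a,x-p_r\rangle).$$

Within $1/100$ of $p_r$ its gradient is $a$. Within $1/100$ of any other vertex it vanishes, by (8) and $-\frac18+\frac1{25}+\frac1{100}<-\frac1{16}$.

Let $\mathcal K=\{z-D_0e:z\perp e,\ \|z\|\le1\}$. Define $\chi$ by $\chi(0)=0$ and $\chi'(s)=\min\{H_0s,\zeta\}$. The function $f_0=\chi(\operatorname{dist}(\cdot,\mathcal K))$ is a Moreau envelope of $\zeta\operatorname{dist}(\cdot,\mathcal K)$. It is convex and $H_0$-smooth. For large $D_0$ its gradient equals $\zeta e$ within $1/100$ of every vertex. Set

$$f_i=f_0+\sum_r\Omega_{a_{ir}-\zeta e,\,r}.$$

These losses have the prescribed gradients near the vertices. By induction, the method follows the orbit of Step 4. In particular $F(\bar x^k)\ge\chi(D_0-1)$ once $\min f=0$, which we check next.

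*Step 6: membership in the class.* Let $\alpha>0$ be the least value of $\langle\hat a,e\rangle$ over all walls. Every wall vanishes where $\operatorname{dist}(x,\mathcal K)\le\alpha D_0-3$. For large $D_0$, each $f_i$ therefore has minimum zero, attained exactly on $\mathcal K$. Thus $\delta=0$, and the sublevel sets are bounded.

Let $\Lambda'=32\max_i\sum_r\|a_{ir}-\zeta e\|$. Each $\nabla f_i$ is globally $(H_0+\Lambda')$-Lipschitz, and $\Lambda'$ does not depend on $D_0$. Put $r_0=\alpha D_0-3-1/\sqrt{H_1}$. Take $D_0$ so large that $r_0>0$ and $H_1\chi(r_0)\ge\Lambda'$.

If $\operatorname{dist}(x,\mathcal K)\le r_0$, then $f_i=f_0$ on the ball of radius $1/\sqrt{H_1}$ around $x$. Otherwise $H_1f_i(x)\ge\Lambda'$. In both cases the ball form of (3) holds at $x$. Increasing $D_0$ makes $\chi(D_0-1)$ as large as required. This proves (b).

*Step 7: almost identical hubs.* Let $\ell\ge1$, and fix $\Gamma\ge2$ before choosing $\Lambda$. Write $a=a_1-\zeta e$. At vertex $1$ give every hub the two walls with vectors $\frac12(a\pm\Gamma q)$, in place of its single wall. Hub $j$ multiplies them by $1\pm1/\Gamma$. Their gradients near $p_1$ sum to $a+q$ for hub $j$ and to $a$ for the others, as before.

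For large $\Lambda$ and small $\zeta$, both directions are within $1/25$ of $b_1$ and have vertical component at least $\beta/(2T)$. Steps 5 and 6 then apply to the new walls.

Let $Y(x)$ be the sum of the gradient norms of the two unscaled walls. Every wall gradient has a nonnegative vertical component, so

$$\|\nabla f_i-\nabla f\|\le\frac Y\Gamma,\qquad\langle\nabla f-\nabla f_0,e\rangle\ge\frac{\beta Y}{4T}.$$

The projection $z$ of $x$ onto $\mathcal K$ minimizes every wall, and $\nabla f_0(x)$ is a nonnegative multiple of $x-z$. Hence $\langle\nabla f-\nabla f_0,\nabla f_0\rangle\ge0$, which gives $\|\nabla f-\nabla f_0\|\le\|\nabla f\|$. We conclude that

$$\|\nabla f_i-\nabla f\|\le\frac{4T}{\beta\Gamma}\|\nabla f\|.$$

Since $T$ and $\beta$ do not depend on $\Gamma$, this proves (c). □

### C.3 Proof of Corollary 1

All hubs have the same gradient at the start of the cycle, so the initial mixing has no effect. Only finitely many values of $K_{\rm in}$ have $\theta>\frac12$, and we absorb them into $C$. Let $\theta\le\frac12$. All constants below are independent of $\theta$.

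We have $\|C_1\|_2\ge\theta/2$, and $\|C_l\|_2\le2\theta^l$ for $l\ge1$. Take $\ell=1$ and a column with $\|c\|\ge\theta/(2\sqrt n)$. Its entries sum to zero, so $|\min_ic_i|\ge\|c\|/n$.

Choose $t=1/(2|\min_ic_i|)=\mathcal O(1/\theta)$. Then $y_i\in[-\frac12,\frac n2]$ and

$$\sum_i\frac{y_i}{1+y_i}=-\sum_i\frac{y_i^2}{1+y_i}\le-\frac12.$$

Hence $\kappa$ and $\beta$ can be bounded below by positive constants, and $\|q\|=\mathcal O(1/\theta)$. Condition (7) holds with a constant $T$. We may take $\Lambda=\mathcal O(1/\theta)$, with $\zeta$ and $\alpha$ bounded below. Then $\Lambda'$, $D_0$ and $F_0$ are all $\mathcal O(1/\theta)$.

The last claim follows from $1/\theta\le\exp(K_{\rm in}\operatorname{arcosh}(1/\lambda))$. □

## D PROOFS FOR THE HIERARCHICAL METHOD

### D.1 The clipped inputs

Write $d_i(x)=\frac1m\sum_jw_j\nabla f_{ij}(x)$, where $w_j\in(0,1]$ is the product of the client and hub clipping factors. Put $s_i(x)=\frac1m\sum_jw_j\phi_{ij}(x)$. The next lemma takes the place of a dissimilarity assumption.

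**Lemma 3** (weighted gap). *For every $x$,*

$$\langle d_i(x),x-x^\star\rangle\ge s_i(x)-\bar\phi_i(x^\star),\qquad\|d_i(x)\|^2\le Ls_i(x).$$

*If any clip acts at hub $i$, then $s_i(x)\ge s_0$.*

*Proof.* The first bound follows from convexity and $w_j\le1$. Lemma 1 gives $\psi(\|d_i\|)\le s_i$. Together with $\|d_i\|\le\tau$, this proves the second bound.

If the hub clip acts, then $s_i\ge\psi(\tau)$. If it does not act and client $j$ is clipped, then $w_j\phi_{ij}\ge\psi(\tau_c)$ by Lemma 1. In that case $s_i\ge\psi(\tau_c)/m$. □

### D.2 Proof of Theorem 3

*Idea.* One primal–dual potential decreases in every round. When the weighted gap is large, it outweighs the defect. When it is small, no clip acts and the losses are smooth.

*Step 1: the potential.* Let $A=I-P$ and $\mathbf Y^0=0$. Define

$$\mathbf Z^{k+1}=\mathbf X^k-\gamma\mathbf D^k-A\mathbf Y^k,\qquad\mathbf Y^{k+1}=\mathbf Y^k+A\mathbf Z^{k+1}.$$

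We claim that $\mathbf X^k-\gamma\mathbf V^k=P\mathbf Z^{k+1}$, and hence $\mathbf X^{k+1}=P^2\mathbf Z^{k+1}$. This holds for $k=0$. If it holds for $k$, then $I+P^2-A^2=2P$ gives

$$\mathbf Z^{k+2}=2P\mathbf Z^{k+1}-\mathbf X^k-\gamma(\mathbf D^{k+1}-\mathbf D^k).$$

By Algorithm 1, $P$ times the right-hand side equals $\mathbf X^{k+1}-\gamma\mathbf V^{k+1}$. This proves the claim.

Let $\mathbf G^\star$ have rows $\nabla f_i(x^\star)$. They sum to zero. Since $\bar\phi_i(x^\star)\le n\delta<\psi(\tau)$, (5) gives $\|\mathbf G^\star\|^2\le Ln\delta$. Let $\mathbf Y^\star$ be the solution of $A\mathbf Y^\star=-\gamma\mathbf G^\star$ with zero row mean.

A tilde denotes subtraction of $\mathbf Y^\star$ from $\mathbf Y$, and of $\mathbf 1(x^\star)^\top$ from $\mathbf X$ or $\mathbf Z$. Then

$$\widetilde{\mathbf Z}^{k+1}+A\widetilde{\mathbf Y}^k=\widetilde{\mathbf X}^k-\gamma(\mathbf D^k-\mathbf G^\star),\qquad\widetilde{\mathbf Y}^{k+1}=\widetilde{\mathbf Y}^k+A\widetilde{\mathbf Z}^{k+1}.$$

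Taking squared norms and eliminating the cross term gives

$$\|\widetilde{\mathbf Z}^{k+1}\|^2-\|A\widetilde{\mathbf Z}^{k+1}\|^2+\|\widetilde{\mathbf Y}^{k+1}\|^2=\|\widetilde{\mathbf X}^k-\gamma(\mathbf D^k-\mathbf G^\star)\|^2+\|\widetilde{\mathbf Y}^k\|^2-\|A\widetilde{\mathbf Y}^k\|^2.$$

An eigenvalue $p\in[0,\theta]$ of $P$ satisfies $1-(1-p)^2\ge(1+\rho)p^4$. The first two terms on the left therefore sum to at least $\|\widetilde{\mathbf X}^{k+1}\|^2+\rho E_{k+1}^2$. Define

$$\Psi_k=\|\widetilde{\mathbf X}^k\|^2+\rho E_k^2+\|\widetilde{\mathbf Y}^k\|^2,$$

$$Q_k=2\gamma\langle\mathbf D^k-\mathbf G^\star,\widetilde{\mathbf X}^k\rangle-\gamma^2\|\mathbf D^k-\mathbf G^\star\|^2+\rho E_k^2.$$

Since $\widetilde{\mathbf Y}^k$ has zero row mean, we obtain

$$\Psi_{k+1}\le\Psi_k-Q_k-\rho^2\|\widetilde{\mathbf Y}^k\|^2,\qquad\Psi_0\le nR^2+\frac{\gamma^2Ln\delta}{\rho^2}\le n\widetilde R^2. \tag{11}$$

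*Step 2: large weighted gap.* Let $S=\sum_is_i(x_i^k)$ and suppose that $S\ge s_0$. Lemma 3 gives

$$\langle\mathbf D^k,\widetilde{\mathbf X}^k\rangle\ge S-n\delta\ge\eta S,\qquad\|\mathbf D^k-\mathbf G^\star\|^2\le4LS.$$

The rows of $\mathbf G^\star$ sum to zero, so

$$2\gamma\langle\mathbf G^\star,\widetilde{\mathbf X}^k\rangle\le2\gamma\|\mathbf G^\star\|E_k\le\rho E_k^2+\gamma^2LS/\rho.$$

Hence $Q_k\ge\gamma S(2\eta-5\gamma L/\rho)\ge\gamma\eta s_0$.

*Step 3: small weighted gap.* Suppose that $S<s_0$. By Lemma 3 no clip acts, and $\bar\phi_i(x_i^k)=s_i(x_i^k)<\psi(\tau)$.

Apply Lemma 2(ii) to $\bar\phi_i$ with $y=x^\star$, and call the resulting function $B_i$. Put $\mathcal B=\sum_iB_i(x_i^k)$. The rows of $\mathbf D^k-\mathbf G^\star$ are $\nabla B_i(x_i^k)$. Convexity and $6\gamma L\le1$ give

$$Q_k\ge2\gamma\mathcal B-6\gamma^2L\mathcal B+\rho E_k^2\ge\gamma\mathcal B+\rho E_k^2. \tag{12}$$

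If $H_1E_k^2>1$, then $Q_k\ge\rho/H_1\ge\gamma\eta s_0$, because $L\ge H_1s_0$. Otherwise call the round *regular*. In a regular round, Lemma 2(ii) and (12) give

$$nF(\bar x^k)=\sum_iB_i(\bar x^k)\le2\mathcal B+3LE_k^2\le2Q_k/\gamma. \tag{13}$$

*Step 4: conclusion.* Every $Q_k$ is nonnegative, and $\sum_kQ_k\le n\widetilde R^2$ by (11). A round that is not regular has $Q_k\ge\gamma\eta s_0$, so there are at most $K_1$ such rounds. By (13), at most $2\widetilde R^2/(\gamma\varepsilon)$ regular rounds have $F(\bar x^k)>\varepsilon$. This proves (a).

Under strong convexity, (12) and (13) show that a regular round satisfies

$$n\|\bar x^k-x^\star\|^2\le\frac{4Q_k}{\gamma\mu},\qquad(1+\rho)E_k^2\le\frac{2Q_k}\rho.$$

Hence $\Psi_k\le K_\mu(Q_k+\rho^2\|\widetilde{\mathbf Y}^k\|^2)$, and $\Psi_{k+1}\le(1-1/K_\mu)\Psi_k$. The other rounds do not increase $\Psi_k$. This proves (b).

For (c), the identities of Step 1 hold for arbitrary inputs. The matrices $\mathbf X^k$ and $\mathbf Y^k$ depend only on the noise before round $k$. Define $Q_k$ with the exact inputs at $\mathbf X^k$. In conditional expectation, (11) then gains the term $\gamma^2n\sigma^2$, so

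$$\sum_{k<K}\mathbb EQ_k\le n\widetilde R^2+K\gamma^2n\sigma^2.$$

Steps 2 and 3 hold at every $\mathbf X^k$. They show that $Q_k\ge0$, and that $F(\bar x^k)>\varepsilon$ implies $Q_k\ge\gamma\min\{n\varepsilon/2,\eta s_0\}$. Markov's inequality completes the proof. □
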